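\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}
\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem[style=definition]{definition}
\DeclareMathOperator{\unf}{unf}
\DeclareMathOperator{\rgt}{rgt}
\newcommand{\hunf}{\widehat{\unf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{Certifying Fairness from Samples:\\ Optimal Generalization Bounds for Learned Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction trained to be fair on sampled bids must also be fair on bids it has never seen. Kuo et al., who introduced ProportionNet, bound the gap between empirical and expected unfairness by a covering number of the class of auctions. We determine the best guarantee that covering numbers can give. Our bound has no factor of the number of bidders and shrinks with the observed unfairness. For a network with $D$ weights, $n$ bidders and $m$ items, it reduces the number of samples needed to certify unfairness $O(\epsilon)$ from about $n^2m^4D/\epsilon^2$ to about $m^2D/\epsilon$. For richer classes it can be polynomially smaller than the bounds from chaining, local Rademacher complexity and smooth-loss analysis. We prove a matching lower bound against all certification procedures and for every growth rate of the covering numbers. It holds for uniform fairness constraints and, with additive bidders, for every fairness metric whose average distance is bounded away from one. For auctions that are exactly fair on the sample, we find the leading constant of the optimal $1/L$ rate in the sample size $L$, for every fairness metric.
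\end{abstract}

\section{Introduction}

Auctions decide which advertisements people see online, including advertisements for jobs, credit and housing. A designer usually wants an auction that earns high revenue and gives bidders no reason to lie. Myerson \cite{myerson} solved this problem for one item. For several items, D\"utting et al.\ \cite{dutting} proposed RegretNet, a neural network trained on sampled valuations.

The people who are shown the advertisements also have a stake in the outcome, and audits have found that delivery can be skewed by gender and race \cite{datta,ali}. Ilvento, Jagadeesan and Chawla \cite{ilvento} formalized the requirement that similar users receive similar allocations. Kuo et al.\ \cite{kuo} added a penalty for violating this requirement to RegretNet, and called the result ProportionNet.

A penalty controls unfairness only on the training sample. The theorem of \cite{kuo} transfers this control to the valuation distribution, with an error that grows with the number of bidders and decays no faster than $L^{-1/2}$ in the sample size $L$. The error is the same whether the auction looks very unfair or perfectly fair on the sample. Yet training aims at the second case, and most of the unfairness values reported in \cite{kuo} are zero to three decimal places. We therefore ask how much fairness can be certified from $L$ samples, at each level of observed unfairness.

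\medskip
\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove a two-sided generalization bound that adapts to the unfairness of the auction (Theorem~\ref{thm:upper}). It implies the theorem of \cite{kuo} up to an absolute constant, under weaker hypotheses. The same proof strengthens the regret bound of \cite{dutting}.
\item We show that no procedure can improve on it by more than a constant factor, whatever the sample size and the growth of the covering numbers (Theorem~\ref{thm:lower}). This holds for a broad family of fairness metrics, and even for strategyproof auctions.
\item For auctions with no violation on the sample, we give matching bounds for every fairness metric, including the leading constant of the $1/L$ rate (Theorem~\ref{thm:zero}).
\end{itemize}

\section{Background}

We first fix the auction model and the fairness measure. We then review what is known about generalization, for auctions and in learning theory.

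\subsection{Auction Model}

There are $n\ge1$ bidders and $m\ge2$ items. A valuation profile $v=(v_{i,j})$ is drawn from an unknown distribution on a set $V$. Our upper bounds allow any $V$ and any distribution; the lower bounds use $V=[0,1]^{n\times m}$.

For \textbf{additive} bidders, the set $\cZ$ of feasible allocations consists of the nonnegative $n\times m$ matrices whose column sums are at most $1$. As in RegretNet, items may go unsold. For \textbf{unit-demand} bidders the row sums must also be at most $1$. An auction $(g,p)$ maps bids to an allocation in $\cZ$ and to nonnegative payments. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $x_+=\max(0,x)$. Logarithms are natural.

\subsection{Desirable Auction Properties}

Bidder $i$ has utility $\sum_jv_{i,j}z_{i,j}-p_i$ for allocation $z$ and payment $p_i$. An auction is \textbf{individually rational} (IR) if truthful bidding always gives nonnegative utility. The \textbf{regret} $\rgt_i(v)$ is the most that bidder $i$ can gain by misreporting at $v$. The auction is \textbf{strategyproof} if regret is always zero.

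\subsection{Fairness}

A \textbf{fairness specification} is a partition of the bidders into nonempty categories $C_1,\dots,C_c$, together with a (pseudo)metric $d^k$ on the items, with values in $[0,1]$, for each category. It is \textbf{uniform} if $d^k(j,j')=d$ for all $k$ and all $j\ne j'$. Following \cite{kuo}, the total violation of total variation fairness \cite{ilvento} is
\[
U(z)=\sum_{j=1}^m\unf_j(z),\qquad
\unf_j(z)=\sum_{j'=1}^m\sum_{k=1}^c\Big(\sum_{i\in C_k}(z_{i,j}-z_{i,j'})_+-d^k(j,j')\Big)_+ .
\]
Let $B=\max_{z\in\cZ}U(z)$. We assume $B>0$, since otherwise every auction is fair, and we will see that $B\le m(m-1)$. For an i.i.d.\ sample $S=(v^1,\dots,v^L)$, put
\[
\unf(g)=\E_v\,U(g(v)),\qquad \hunf(g)=\frac1L\sum_{\ell=1}^LU(g(v^\ell)).
\]

\subsection{Generalization of Learned Auctions}

The $\ell_{\infty,1}$ distance between two auctions is $\sup_v(\|g(v)-g'(v)\|_1+\|p(v)-p'(v)\|_1)$. Let $\cN_\infty(\cM,r)$ be the least number of closed balls of radius $r$, centered at arbitrary auctions, that cover a class $\cM$. Theorem~1 of \cite{kuo} states that with probability $1-\delta$, every auction in an IR class $\cM$ satisfies
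\begin{equation}\label{eq:kuo}
\unf(g)-\hunf(g)\le 2\inf_{\epsilon>0}\Bigg((nm^2+\epsilon)\sqrt{\frac{2\log\cN_\infty(\cM,\frac{\epsilon}{2m^3})}{L}}+\epsilon\Bigg)+4C\sqrt{\frac{2\log(4/\delta)}{L}} .
\end{equation}
The distribution-independent constant $C$ comes from the range of $U$. The proof there treats a uniform specification with one category. It adapts the single-scale covering argument that D\"utting et al.\ \cite{dutting} gave for revenue and regret, which has also been used for contextual auctions \cite{duan} and data markets \cite{ravindranath}. We know of no later improvement of \eqref{eq:kuo}.

\subsection{Fast Rates in Learning Theory}

General tools already do better than a single cover. Chaining \cite{dudley} combines covers at all scales. Bounds that improve when the empirical loss is small go back to Vapnik and Chervonenkis \cite{vapnik}, and are well understood for classes of finite pseudo-dimension \cite{lls,panchenko}. For larger classes they follow from local Rademacher complexities \cite{bbm}; see also \cite{cortes} for margin losses.

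Two works are closest to our upper bounds. Srebro, Sridharan and Tewari \cite{sst} use maximum-norm covers to prove such bounds for smooth losses. Unfairness is not smooth, but their theorem can be applied to the square of $\sqrt U$. For polynomial entropy and zero empirical unfairness, this gives the right power of $L$ with extra logarithms. At positive unfairness it can lose a power of $L$ (Section~\ref{sec:rich}). Doron-Arad, Mehalel and Mossel \cite{doron} bound the total loss in realizable online regression by the integral of the log covering number. A truncated form of that integral is the value of our bound at zero unfairness.

Our lower bounds use the second-moment method for detecting a path planted in a tree, as in \cite{maze}. Lower bounds for arbitrary certificates over finite families of candidates appear in \cite{lilong,bench}.

\subsection{Our Work}

We chain with approximations from below. Each increment is then at most both the current scale and the unfairness itself, so all scales share one variance budget. We show that every way of spending this budget can be realized by a class of auctions, which gives the matching lower bound.

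\section{Methodology}

This section states the results. The proofs are in the appendix. Throughout, we make the usual assumption that suprema over $\cM$ are measurable.

\subsection{Measuring Capacity}

Given $2L$ profiles, cover the allocation rules of $\cM$ in the distance $\max_v\|g(v)-g'(v)\|_1$, where $v$ ranges over those profiles only. Let $\cN_{2L}(\cM,r)$ be the largest covering number obtained in this way. Clearly $\cN_{2L}\le\cN_\infty$.

An \textbf{entropy profile} is any nonincreasing function $H:(0,\infty)\to[0,\infty]$. Given $H$, $L$ and $\delta$, define for $s>0$ and $u\in[0,B]$
\begin{align}
h(s)&=\min\Big\{1,\ \frac{H(s/(m-1))+\log(e/\delta)}{L}\Big\},\qquad \Gamma=\int_0^Bh(s)\,ds,\label{eq:h}\\
\Delta_L(u)&=\int_0^u\sqrt{h(s)}\,ds+\sqrt{u\int_u^Bh(s)\,ds}+\Gamma .\label{eq:delta}
\end{align}
Scales below $u$ contribute to $\Delta_L(u)$ through Dudley's integral. Scales above $u$ contribute only through the integral of $h$ itself.

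\subsection{Generalization Bound}

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
Fix any fairness specification, an entropy profile $H$ and $\delta\in(0,1)$. Let $\cM$ be a class of auctions with $\log\cN_{2L}(\cM,\cdot)\le H$. With probability at least $1-\delta$, every $(g,p)\in\cM$ satisfies
\[
\big|\unf(g)-\hunf(g)\big|\le A\min\big\{\Delta_L(\hunf(g)),\ \Delta_L(\unf(g))\big\},
\]
where $A$ is an absolute constant. One may take $A=2116$.
\end{restatable}

Lemma~\ref{lem:psi} gives two simpler estimates:
\begin{equation}\label{eq:simple}
\Delta_L(u)\le2\sqrt{u\Gamma}+\Gamma,\qquad
\Delta_L(u)\le3\int_0^B\sqrt h\le3\inf_{\epsilon>0}\big(\epsilon+B\sqrt{h(\epsilon)}\big).
\end{equation}
The second recovers \eqref{eq:kuo} up to an absolute constant, with $m(m-1)$ in place of $nm^2$ and radius $\epsilon/(m-1)$ in place of $\epsilon/(2m^3)$.

\subsection{Optimality}

A designer need not use the empirical average at all. The following definition allows any use of the sample and of the class.

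\begin{definition}
A \textbf{$\delta$-certificate} for $\cM$ is a measurable function $\phi(S,g)$ with the following property. For every distribution on $[0,1]^{n\times m}$ with independent coordinates, with probability at least $1-\delta$ we have $\unf(g)\le\phi(S,g)$ for all $(g,p)\in\cM$.

The class \textbf{forces slack $\xi$ at level $u$} if, for every $\delta$-certificate $\phi$, there are such a distribution and an auction in $\cM$ with $\unf(g)=u$ and $\Pr[\phi(S,g)\ge u+\xi]\ge1/2$.
\end{definition}

By Theorem~\ref{thm:upper}, $\hunf+A\Delta_L(\hunf)$ is a $\delta$-certificate. With probability $1-\delta$ it exceeds the true value $u$ by only $O(\Delta_L(u))$, as we check at the end of Appendix~\ref{app:upper}. This much slack is unavoidable.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Suppose that either
\begin{enumerate}
\item[(a)] the specification is uniform with $d<1$, and $\beta=4$; or
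\item[(b)] bidders are additive, some $d^k$ has average at most $1-\alpha$ over pairs of distinct items, where $\alpha>0$, and $\beta=2^{16}\alpha^{-4}$.
\end{enumerate}
For every entropy profile $H$, every $L\ge1$, $\delta\in(0,1/20]$ and $u\in[0,B/(2\beta)]$, there is a finite class $\cM$ of IR auctions with $\log\cN_\infty(\cM,\cdot)\le H$ that forces slack $\Delta_L(u)/(384\beta)$ at level $u$. If $n\ge2$, the auctions are strategyproof.
\end{restatable}

\subsection{Auctions That Are Fair on the Sample}

At level zero we can treat every specification and track the constants. The specification enters through half the distance from the fair allocations to those with unfairness at least $s$:
\[
\varrho(s)=\tfrac12\min\{\|z-y\|_1:\ y,z\in\cZ,\ U(y)=0,\ U(z)\ge s\},\qquad s\in[0,B].
\]

\begin{restatable}{theorem}{zerothm}\label{thm:zero}
Fix any fairness specification, an entropy profile $H$, $L\ge1$ and $\delta\in(0,1)$. Put $T(s)=H(\varrho(s))+\log(1/\delta)$ for $s\in(0,B]$.
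\begin{enumerate}
\item[(a)] If $\log\cN_\infty(\cM,\cdot)\le H$, then with probability at least $1-\delta$, every $(g,p)\in\cM$ with $\hunf(g)=0$ satisfies
\[
\unf(g)\le\int_0^B\min\Big\{1,\frac{T(s)+1}{L}\Big\}\,ds .
\]
\item[(b)] If $\delta\le1/20$ and $\theta\in(0,1)$, some finite class of IR auctions with $\log\cN_\infty(\cM,\cdot)\le H$ forces, at level $0$, slack
\[
\int_0^B\min\Big\{\theta,\ (1-\theta)\frac{\big(T(s)-2\log(3T(s))\big)_+}{L}\Big\}\,ds .
\]
The integrand is read as $\theta$ where $T(s)=\infty$.
\end{enumerate}
\end{restatable}

With $\theta=1/2$, the two bounds differ by a factor of at most $2+o(1)$ as $\inf_sT(s)\to\infty$, uniformly in $L$. If $T$ is integrable, take $\theta=L^{-1/2}$ and let $L\to\infty$. By monotone convergence, the optimal coefficient of $1/L$ then lies between $\int_0^B(T-2\log 3T)$ and $\int_0^B(T+1)$. Its leading term is therefore $\int_0^BT$, with constant exactly one.

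\section{Example Settings}

We now evaluate the bounds, first for neural networks, then for richer classes, and finally for two cases that \eqref{eq:kuo} does not reach.

\subsection{Neural Auctions}

Suppose the allocation network has $D$ weights in $[-W,W]$, and that $\|g^w(v)-g^{w'}(v)\|_1\le\Lambda\|w-w'\|_\infty$ for all $v$. A grid on the weights shows that Theorem~\ref{thm:upper} applies with $H(r)=D\log(1+W\Lambda/r)$. For $r\le m$ this is at most $D\log((m+W\Lambda)/r)$, and integrating gives
\[
\Gamma\le\frac{m^2}{L}\Big(D\log\big(e+eW\Lambda/m\big)+\log(e/\delta)\Big).
\]
By \eqref{eq:simple}, $\unf(g)\le2\hunf(g)+O(\Gamma)$. Up to logarithms, $m^2D/\epsilon$ samples therefore suffice to pass from $\hunf(g)\le\epsilon$ to $\unf(g)\le3\epsilon$. With the same covering estimate, \eqref{eq:kuo} requires order $n^2m^4D/\epsilon^2$.

\subsection{Richer Classes}\label{sec:rich}

Let $H(r)=(m/r)^\nu$, fix $\delta$, suppose $B=\Theta(m^2)$, and write $x=u/B$. Then $h(Bt)$ has order $\min\{1,t^{-\nu}/L\}$ for $t\in(0,1]$. Integrating, $\Delta_L(u)/B$ has order
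\[
\sqrt{x/L}+1/L\quad(\nu<1),\qquad x^{1-\nu/2}L^{-1/2}+L^{-1/\nu}\quad(1<\nu<2),\qquad L^{-1/\nu}\quad(\nu>2).
\]
Table~\ref{tab:rates} compares the middle case with what the standard theorems give from the same entropy bound.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Method & Error for $1<\nu<2$ & $\nu=3/2$, $x=L^{-1/3}$\\\hline
Kuo et al.\ \cite{kuo} & $L^{-1/(\nu+2)}$ & $L^{-2/7}$\\
Chaining \cite{dudley} & $L^{-1/2}$ & $L^{-1/2}$\\
Smooth losses \cite{sst}, applied to $\sqrt U$ & $x^{1/2}L^{-1/(2\nu)}+L^{-1/\nu}$ & $L^{-1/2}$\\
Local Rademacher complexity \cite{bbm} & $x^{1/2-\nu/4}L^{-1/2}+L^{-2/(\nu+2)}$ & $L^{-13/24}$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} (optimal) & $x^{1-\nu/2}L^{-1/2}+L^{-1/\nu}$ & $L^{-7/12}$\\\hline
\end{tabular}
\caption{Generalization error at relative unfairness $x$. Factors of $n$ and $m$ are omitted, as are the logarithms in the third row. The fourth row localizes by the second moment.}
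\label{tab:rates}
\end{table}

\subsection{Posted Prices and Regret}

Consider offering each item to one additive bidder at a price in $[0,1]$. Two different price vectors give allocations at distance at least $1$ on some profile. So $\cN_\infty(\cM,r)=\infty$ for $r<1/2$, and \eqref{eq:kuo} is vacuous. However, $\cN_{2L}(\cM,r)\le(2L+1)^m$, so Theorem~\ref{thm:upper} applies.

The proof of Theorem~\ref{thm:upper} also handles incentives. As in \cite{dutting}, let $\cM$ be IR and let every bundle be worth at most $1$. Then the average regret $\frac1n\sum_i\rgt_i(v)$ lies in $[0,1]$. Moving an auction by $r$ in the $\ell_{\infty,1}$ distance changes each utility by at most $r$, and each regret by at most $2r$. Lemma~\ref{lem:general} thus gives the conclusion of Theorem~\ref{thm:upper} for average regret, with $B=1$ and with $\log\cN_\infty(\cM,s/2)$ in place of $H(s/(m-1))$. For a network with zero empirical regret, the rate improves from the $L^{-1/2}$ of \cite{dutting} to $1/L$. As there, empirical regret means the exact maximum over misreports.

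\section{Ethical Impact}

A fairness claim about a deployed auction rests on finitely many observations, and our results say how many are needed. They concern expected unfairness, so they allow large violations on rare bid profiles. They also take the similarity metric as given and assume that future bids follow the sampled distribution. A small certificate is not evidence that the metric is just or that the auction complies with the law.

\section{Conclusions \& Future Technical Work}

Under the conditions of Theorem~\ref{thm:lower}, $\Delta_L(u)$ is the optimal error for certifying unfairness $u$ from covering numbers. At level zero, Theorem~\ref{thm:zero} gives the optimal error for every specification.

Three limitations remain. The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are large, so Theorem~\ref{thm:zero}(a) is the bound best suited to numerical use. The lower bounds are worst-case over classes with a given entropy profile, and they use auctions with zero payments; a particular architecture may generalize better. Finally, at positive levels of unfairness we have not determined the optimal error for specifications outside Theorem~\ref{thm:lower}.

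\appendix
\section{Appendix}

\subsection{Generalization Bound for Unfairness}\label{app:upper}

\upperthm*

We first reduce to a class of bounded real functions, and then rewrite $\Delta_L$ as the value of a budget problem. Chaining on a double sample and symmetrization finish the proof.

\subsubsection{Step 1. Bounding the range and Lipschitz constant of $U$}

\begin{lemma}\label{lem:lip}
For all $z,z'\in\cZ$ we have $|U(z)-U(z')|\le(m-1)\|z-z'\|_1$. Hence $B\le m(m-1)$. For a uniform specification, $U(z)\le(1-d)(m-1)\|z\|_1$.
\end{lemma}

\begin{proof}
Fix a category $k$ and an unordered pair $\{j,j'\}$ of distinct items. Put $x_i=z_{i,j}-z_{i,j'}$, and define $x_i'$ from $z'$ in the same way. The pair contributes
\[
\Big(\sum_{i\in C_k}(x_i)_+-d^k(j,j')\Big)_++\Big(\sum_{i\in C_k}(-x_i)_+-d^k(j,j')\Big)_+
\]
to $U(z)$. For real $a,b$ we have $|a_+-b_+|+|(-a)_+-(-b)_+|=|a-b|$. So the contribution changes by at most
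\[
\sum_{i\in C_k}|x_i-x_i'|\le\sum_{i\in C_k}\big(|z_{i,j}-z'_{i,j}|+|z_{i,j'}-z'_{i,j'}|\big).
\]
Each entry belongs to one category and to $m-1$ pairs, which proves the first claim. The second follows from $U(0)=0$ and $\|z\|_1\le m$. For the third, use $(x-d)_+\le(1-d)x$ on $[0,1]$ to bound the term $(j,j',k)$ of $U$, for $j'\neq j$, by $(1-d)\sum_{i\in C_k}z_{i,j}$.
\end{proof}

By Lemma~\ref{lem:lip}, Theorem~\ref{thm:upper} is the case $\cF=\{U\circ g:(g,p)\in\cM\}$ and $G(s)=H(s/(m-1))$ of the next statement. We write $Pf$ for the expectation of $f$ and $P_Lf$ for its sample mean.

\begin{lemma}\label{lem:general}
Let $\cF$ be a class of functions $V\to[0,B]$, and let $G:(0,\infty)\to[0,\infty]$ be nonincreasing. Suppose that for every $s>0$, the restriction of $\cF$ to any $2L$ points is covered by at most $e^{G(s)}$ balls of radius $s$ in the maximum norm. Define $\Gamma$ and $\Delta_L$ as in \eqref{eq:h} and \eqref{eq:delta}, using $h(s)=\min\{1,(G(s)+\log(e/\delta))/L\}$. Then with probability at least $1-\delta$, every $f\in\cF$ satisfies
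\[
|Pf-P_Lf|\le2116\min\{\Delta_L(Pf),\Delta_L(P_Lf)\}.
\]
\end{lemma}

The remaining steps prove this lemma.

\subsubsection{Step 2. Writing $\Delta_L$ as a budget problem}

Call a measurable function $q:(0,B]\to[0,1]$ \emph{feasible for} $u\ge0$ if $\int_0^Bq\le u$. Let $\Psi(u)$ be the supremum of $\int_0^B\sqrt{qh}$ over such $q$.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is nondecreasing and subadditive, and $\Psi(u)\le\min\{\sqrt{u\Gamma},\int_0^B\sqrt h\}$. For $u\in[0,B]$ we have $\Psi(u)\ge\sqrt{uB/L}$, and some $q$ feasible for $u$ satisfies
\begin{equation}\label{eq:sandwich}
\Psi(u)+\Gamma\le\Delta_L(u)\le2\int_0^B\sqrt{qh}+\Gamma\le2\Psi(u)+\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is clear. A function feasible for $u+u'$ splits proportionally into functions feasible for $u$ and for $u'$. The square root is subadditive, so $\Psi$ is too. The two upper bounds follow from Cauchy--Schwarz and from $q\le1$. The lower bound follows from the choice $q\equiv u/B$, since $h\ge1/L$.

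For the first inequality in \eqref{eq:sandwich}, use $q\le1$ on $(0,u]$ and Cauchy--Schwarz on $(u,B]$. For the second, put $I=\int_u^Bh$. It suffices to find a feasible $q$ with $\int\sqrt{qh}=\max\{\int_0^u\sqrt h,\sqrt{uI}\}$. If the first term attains the maximum, take $q=\mathbf 1_{(0,u]}$. Otherwise $u>0$ and $\sqrt{uI}>\int_0^u\sqrt h\ge u\sqrt{h(u)}$, so $uh(u)<I$. Then $q=(uh/I)\mathbf 1_{(u,B]}$ is feasible and gives $\sqrt{uI}$.
\end{proof}

Since $h\le\sqrt h$, the lemma also proves \eqref{eq:simple}.

\subsubsection{Step 3. Bounding the difference between two samples}

Replacing $f$ by $f/B$ and $G(s)$ by $G(Bs)$, we may assume $B=1$. Fix $2L$ points $v^1,\tilde v^1,\dots,v^L,\tilde v^L$, and let $\bar P$ be the uniform measure on them. For independent uniform signs $\sigma_\ell$, put
\[
Z(\varphi)=\frac1L\sum_{\ell=1}^L\sigma_\ell\big(\varphi(v^\ell)-\varphi(\tilde v^\ell)\big).
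\]
We always have $|Z(\varphi)|\le2(\bar P\varphi^2)^{1/2}$. Since $\sum_\ell(\varphi(v^\ell)-\varphi(\tilde v^\ell))^2\le4L\bar P\varphi^2$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pr\Big[|Z(\varphi)|>\sqrt{8t\,\bar P\varphi^2/L}\Big]\le2e^{-t}.
\end{equation}

Let $s_k=2^{-k}$. The integers $k\ge1$ with $h(s_{k+1})<1$ form an initial segment, of length $K\in\{0,1,\dots,\infty\}$. For each such $k$, fix a cover of radius $s_{k+1}$ and size at most $e^{G(s_{k+1})}$. For $f\in\cF$, pick a center $\hat f$ within $s_{k+1}$ of $f$ and set $f_k=(\hat f-s_{k+1})_+$. Set $f_0=0$. On the $2L$ points we have $(f-s_k)_+\le f_k\le f$, and therefore
\begin{equation}\label{eq:increments}
|f_k-f_{k-1}|\le\min\{f,s_{k-1}\},\qquad 0\le f-f_k\le\min\{f,s_k\}.
\end{equation}
For every $k\ge1$ define $q_k=\bar P\big[\min\{1,f/s_{k-1}\}^2\big]\in[0,1]$. For $x\in[0,1]$, summing two geometric series gives $\sum_{k\ge0}\min\{s_k,x^2/s_k\}\le4x$. This yields the budget shared by all scales:
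\begin{equation}\label{eq:budget}
\sum_{k\ge1}s_{k-1}q_k\le4\bar Pf .
\end{equation}

As $f$ varies, $f_k-f_{k-1}$ takes at most $e^{2G(s_{k+1})}$ values. Apply \eqref{eq:hoeffding} to each of them with
\[
t_k=2G(s_{k+1})+\log(2^{k+2}/\delta)\le2Lh(s_{k+1})+k .
\]
The total failure probability is at most $\sum_{k\ge1}2^{-k-1}\delta=\delta/2$. Outside this event, \eqref{eq:increments} shows that for all $f$ and all $1\le k\le K$,
\[
|Z(f_k-f_{k-1})|\le s_{k-1}\sqrt{q_k}\Big(4\sqrt{h(s_{k+1})}+\sqrt{8k/L}\Big).
\]
If $K=\infty$, then $f_k\to f$ on the $2L$ points. If $K<\infty$, then $h(s_{K+2})=1$, so the remainder satisfies $|Z(f-f_K)|\le2s_K\sqrt{q_{K+1}}$, which is at most the right side above for $k=K+1$. In both cases,
\[
|Z(f)|\le4\sum_{k\ge1}s_{k-1}\sqrt{q_kh(s_{k+1})}+\sum_{k\ge1}s_{k-1}\sqrt{8kq_k/L}.
\]

Let $q$ equal $q_k$ on $(s_{k+2},s_{k+1}]$ and $0$ on $(1/4,1]$. The $k$th interval has length $s_{k-1}/8$, and $h\ge h(s_{k+1})$ on it. By \eqref{eq:budget}, $q$ is feasible for $\bar Pf$, so the first term is at most $32\Psi(\bar Pf)$. For the second term, use Cauchy--Schwarz, \eqref{eq:budget} and $\sum_{k\ge1}ks_{k-1}=4$. It is at most $\sqrt{128\bar Pf/L}$, which is at most $12\Psi(\bar Pf)$ by Lemma~\ref{lem:psi}. Thus, with probability at least $1-\delta/2$ over the signs,
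\begin{equation}\label{eq:signs}
|Z(f)|\le44\,\Psi(\bar Pf)\qquad\text{for all }f\in\cF.
\end{equation}

\subsubsection{Applying bounds}

Let $\tilde P_L$ denote the mean over a second, independent sample. Swapping $v^\ell$ and $\tilde v^\ell$ does not change the joint law of the samples. So by \eqref{eq:signs}, with probability at least $1-\delta/2$ over both samples,
\begin{equation}\label{eq:two}
|P_Lf-\tilde P_Lf|\le44\,\Psi\big((P_Lf+\tilde P_Lf)/2\big)\qquad\text{for all }f\in\cF.
\end{equation}
By Markov's inequality, with probability at least $1-\delta$ the first sample is such that \eqref{eq:two} has conditional probability greater than $1/2$. Fix such a first sample, and fix any $f\in\cF$. The variance of $f$ is at most $Pf$. By Chebyshev's inequality, with probability at least $1/2$,
\[
|\tilde P_Lf-Pf|\le\sqrt{2Pf/L}\le2\Psi(Pf).
\]
Hence some second sample satisfies both this inequality and \eqref{eq:two}. For that sample put
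\[
y=|P_Lf-\tilde P_Lf|+|\tilde P_Lf-Pf|,\qquad u=\min\{Pf,P_Lf\}.
\]
All three means are at most $u+y$, so Lemma~\ref{lem:psi} gives
\[
y\le46\Psi(u+y)\le46\Psi(u)+46\sqrt{y\Gamma}\le46\Psi(u)+y/2+1058\,\Gamma .
\]
Therefore $|Pf-P_Lf|\le y\le92\Psi(u)+2116\,\Gamma$. Monotonicity of $\Psi$ and \eqref{eq:sandwich} now prove Lemma~\ref{lem:general}, and with it Theorem~\ref{thm:upper}. \qed

\medskip
It remains to check the slack of the certificate $\hunf+A\Delta_L(\hunf)$. Write $u=\unf(g)$ and $\hat u=\hunf(g)$. On the event of the theorem, $\hat u\le u+A\Delta_L(u)$. By Lemma~\ref{lem:psi},
\[
\Delta_L(\hat u)\le2\Psi(u)+2\sqrt{A\Delta_L(u)\Gamma}+\Gamma\le(2+2\sqrt A)\Delta_L(u).
\]
So the certificate is at most $u+O(\Delta_L(u))$.

\subsection{Lower Bound for Certificates}

\lowerthm*

We first reduce certification to a testing problem on a binary tree. We then find a path of allocations along which unfairness grows quickly, and build the auctions on that path. For a string $w$, we write $w|k$ for its prefix of length $k$.

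\subsubsection{Step 1. Reducing certification to testing}

Let $P_0$ be a distribution on a finite set $\Omega$. Split $[0,1]$ into intervals of lengths $P_0(x)$, $x\in\Omega$, and let $x(v)$ be the label of the interval that contains $v_{n,1}$. A map $z_w:\Omega\to\cZ$ then \emph{induces} the auction with $g_w(v)=z_w(x(v))$ and zero payments. This auction is IR. If bidder $n$ never receives anything, it is also strategyproof: bidder $n$ is indifferent among all bids, and no other bid affects the outcome.

\begin{lemma}\label{lem:test}
For each $w\in\{0,1\}^K$, let $z_w:\Omega\to\cZ$ be a map and let $P_w$ be a distribution with density $\lambda_w$ relative to $P_0$. Write $\E_0$ and $\E_w$ for the expectations. Suppose that
\begin{enumerate}
\item[(i)] $\E_wU(z_w)=u$ and $\E_0U(z_w)\ge u+\xi$ for all $w$;
\item[(ii)] $\E_0[\lambda_w\lambda_{w'}]\le e^{b_k/L}$ whenever the longest common prefix of $w$ and $w'$ has length $k$, where $\sum_{k=0}^K2^{-k}e^{b_k}\le1/(4\delta)$.
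\end{enumerate}
Then the induced class of auctions forces slack $\xi$ at level $u$.
\end{lemma}

\begin{proof}
Identify $P_0$ with the uniform distribution on $[0,1]^{n\times m}$, and $P_w$ with the distribution of density $\lambda_w(x(v))$. All of these have independent coordinates. Let $\phi$ be a $\delta$-certificate, and let $E$ be the event that $\phi(S,g_w)<u+\xi$ for some $w$. By (i), $P_0^L(E)\le\delta$.

The mixture $Q=2^{-K}\sum_wP_w^L$ has a density relative to $P_0^L$. Its second moment is the average of $(\E_0[\lambda_w\lambda_{w'}])^L$ over independent uniform strings $w,w'$. These strings share a prefix of length $k$ with probability $2^{-k}$, so by (ii) the second moment is at most $1/(4\delta)$. Cauchy--Schwarz gives $Q(E)\le\sqrt{\delta/(4\delta)}=1/2$. Hence $P_w^L(E)\le1/2$ for some $w$. Under this $P_w$ we have $\unf(g_w)=u$, while $\phi(S,g_w)\ge u+\xi$ with probability at least $1/2$.
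\end{proof}

\subsubsection{Step 2. Finding a steep path of allocations}

\begin{lemma}\label{lem:path}
Under (a) or (b), after relabeling the bidders, there is a map $\zeta:[0,B/\beta]\to\cZ$ with
\[
U(\zeta(t))=t,\qquad \|\zeta(t)-\zeta(t')\|_1\le\frac{\beta\,|t-t'|}{m-1}.
\]
If $n\ge2$, then $\zeta(t)$ gives nothing to bidder $n$.
\end{lemma}

\begin{proof}
Entries that are not mentioned are zero.

\emph{Case (a), additive bidders.} Let $a=\lfloor m/2\rfloor$, and set $\zeta_{1,j}(t)=d+t/(a(m-a))$ for $j\le a$. Then $U(\zeta(t))=t$, and the $\ell_1$ speed is $1/(m-a)\le2/m$. The allocation is feasible up to $t=(1-d)a(m-a)\ge(1-d)m(m-1)/4$. This is at least $B/4$ by Lemma~\ref{lem:lip}.

\emph{Case (a), unit-demand bidders.} Let $a=\min\{m,\max\{1,n-1\}\}$, and set $\zeta_{j,j}(t)=d+t/(a(m-1))$ for $j\le a$. Then $U(\zeta(t))=t$, and the speed is $1/(m-1)$. The allocation is feasible up to $t=(1-d)a(m-1)$. This is at least $B/2$ by Lemma~\ref{lem:lip}, because $\|z\|_1\le\min\{n,m\}\le2a$ on $\cZ$.

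\emph{Case (b).} Relabel so that bidder $1$ lies in the given category, and write $d(\cdot,\cdot)$ for its metric. We use only the first row $z\in[0,1]^m$, for which
\[
U(z)=\sum_{\{j,j'\}}\big(|z_j-z_{j'}|-d(j,j')\big)_+ .
\]
We will give a path of unit $\ell_1$ speed that starts at a fair allocation and along which $U$ grows at rate at least $R$, reaching at least $B'$. Parametrizing such a path by the value of $U$ proves the lemma whenever $\beta\ge\max\{(m-1)/R,\ m(m-1)/B'\}$.

Call an item $j$ \emph{good} if $\sum_{j'\ne j}(1-d(j,j'))\ge\alpha(m-1)/2$. By averaging, at least $\alpha m/2$ items are good. Put $\eta=\alpha/4$. By averaging again, each good item has at least $\eta(m-1)$ other items within distance $1-\eta$; call them its \emph{neighbors}. Let $a=\lfloor\eta^2(m-1)/4\rfloor$.

Suppose first that $a\le1$, so that $m-1<128/\alpha^2$. Take a good item $j$, and raise $z_j$ from $\min_{j'\ne j}d(j,j')$ to $1$. This gives $R=1$ and $B'=\alpha(m-1)/2$, which suffices.

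Now suppose that $a\ge2$, so that $a\ge\alpha^2(m-1)/128$. Take a good item $j_1$, and let $x$ be the $a$th smallest of the distances from $j_1$ to the other items. Then $x\le1-\eta$. Start at $y_j=(x-d(j_1,j))_+$. This allocation is fair by the triangle inequality, and it has at most $a$ nonzero coordinates. There are at least $2a$ good items, so we can choose further distinct good items $j_2,\dots,j_a$ outside the support of $y$. Let $M'$ consist of that support and $j_1,\dots,j_a$. Then $|M'|\le2a$, and coordinates outside $M'$ will stay at zero.

First raise $z_{j_1}$ from $x$ to $1-\eta$. It is a largest coordinate, so no term of $U$ decreases. At least $a$ items $j\neq j_1$ have $y_{j_1}-y_j=d(j_1,j)$, so $U$ grows at rate at least $a$.

Then run phases $i=1,\dots,a-1$, each of unit duration. In phase $i$, raise $z_{j_i}$ from $1-\eta$ to $1$ at speed $\eta$. At the same time, raise $z_{j_{i+1}}$ from $0$ to $1-\eta$ at speed $1-\eta$. Terms with an endpoint outside $M'$ do not decrease. At least $\eta(m-1)-2a$ of them join $j_i$ to a neighbor, and each of these grows at rate $\eta$. Terms with both endpoints in $M'$ change at total rate at most $2a$. So $U$ grows at rate at least
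\[
\eta^2(m-1)-2a\eta-2a\ge4a-a/2-2a\ge a .
\]
We may thus take $R=a$ and $B'=a(a-1)\ge a^2/2$. Then $(m-1)/R\le128\alpha^{-2}$ and $m(m-1)/B'\le4(m-1)^2/a^2\le2^{16}\alpha^{-4}$.
\end{proof}

\subsubsection{Step 3. Splitting $\Delta_L(u)$ into levels}

Let $\cK$ consist of $0$ and the powers of two $1,2,4,\dots$ that are at most $L$. For $s>0$, let $\kappa(s)$ be the largest element of $\cK$ that does not exceed $H(s/(m-1))$. The function $\kappa$ is nonincreasing. Define
\[
J_0=(0,B],\quad \eta_0=\min\Big\{1,\frac{\log(1/\delta)}L\Big\},\qquad
J_k=\{s\in(0,B]:\kappa(s)=k\},\quad\eta_k=\frac kL\quad(k\in\cK\setminus\{0\}).
\]
Let $a_k$ be the length of $J_k$. Here and below, sums of such quantities run over $\cK$. We have $\sum_ka_k\le2B$. Since $\min\{L,H(s/(m-1))\}\le2\kappa(s)+1$ and $\log(1/\delta)\ge2$,
\[
h(s)\le\frac{2\kappa(s)}L+2\eta_0=2\sum_k\eta_k\mathbf 1_{J_k}(s)\qquad(0<s\le B).
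\]
Take the function $q$ from \eqref{eq:sandwich}. Let $q_k$ be its average on $J_k$, with $q_k=0$ if $a_k=0$. Then $\sum_ka_kq_k\le2u$. Put $\gamma_k=(\sqrt{q_k\eta_k}+\eta_k)/32$. Subadditivity and concavity of the square root give
\begin{equation}\label{eq:levels}
\Delta_L(u)\le2\sqrt2\sum_ka_k\sqrt{q_k\eta_k}+2\sum_ka_k\eta_k\le96\sum_ka_k\gamma_k .
\end{equation}

\subsubsection{Applying bounds}

A point $x\in\Omega$ has one bit $x_\tau$ for each binary string $\tau$ whose length lies in $\cK$, including the empty string. Under $P_0$ the bits are independent, and a bit indexed by a string of length $k$ has mean $\theta_k=q_k/4+\gamma_k\in(0,1/2)$. For $w\in\{0,1\}^L$, the distribution $P_w$ is the same, except that each $x_{w|k}$ has mean $q_k/4$. Define
\[
f_w(x)=u+\frac1{4\beta}\sum_ka_k\Big(x_{w|k}-\frac{q_k}4\Big),\qquad z_w(x)=\zeta(f_w(x)).
\]
This is well defined, because $0\le u-u/(8\beta)\le f_w\le u+B/(2\beta)\le B/\beta$.

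\emph{Condition (i).} We have $U(z_w)=f_w$ and $\E_wf_w=u$. By \eqref{eq:levels},
\[
\E_0f_w=u+\frac1{4\beta}\sum_ka_k\gamma_k\ge u+\frac{\Delta_L(u)}{384\beta}.
\]

\emph{Condition (ii).} If the longest common prefix of $w$ and $w'$ has length $k$, independence gives
\[
\E_0[\lambda_w\lambda_{w'}]=\prod_{j\in\cK,\ j\le k}\Big(1+\frac{\gamma_j^2}{\theta_j(1-\theta_j)}\Big).
\]
We have $\gamma_j^2\le2\eta_j(q_j+\eta_j)/32^2$, $\theta_j\ge(q_j+\eta_j)/32$ and $1-\theta_j\ge1/2$. So the $j$th factor is at most $e^{\eta_j/8}$. The elements of $\cK$ up to $k$ sum to at most $2k$, so we may take $b_k=\frac18\log(1/\delta)+k/4$ for $0\le k\le L$. For $\delta\le1/20$,
\[
\sum_{k=0}^L2^{-k}e^{b_k}\le3\delta^{-1/8}\le\frac1{4\delta}.
\]

\emph{Covering numbers.} Fix $r>0$ and put $s=(m-1)r$. Group the strings $w$ by their first $\kappa(s)$ bits. There are $2^{\kappa(s)}\le e^{H(r)}$ groups. The sets $J_k$ with $k>\kappa(s)$ are disjoint subsets of $(0,s)$. So within a group $|f_w-f_{w'}|\le s/(4\beta)$ everywhere, and Lemma~\ref{lem:path} gives $\|z_w-z_{w'}\|_1\le r/4$. Payments are zero, so $\log\cN_\infty(\cM,r)\le H(r)$.

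Lemma~\ref{lem:test} now proves Theorem~\ref{thm:lower}. \qed

\subsection{Sharp Bounds at Zero Unfairness}

\zerothm*

\subsubsection{Step 1. Properties of $\varrho$}

The set $\cZ$ is compact and convex, and $U$ is continuous. So the minimum defining $\varrho$ is attained, $\varrho$ is nondecreasing, $\varrho(0)=0$, and $\varrho(s)>0$ for $s>0$. It is also left-continuous: as $s'\uparrow s$, a subsequence of the minimizing pairs converges to a pair that is admissible for $s$.

Let $\cZ_0=\{y\in\cZ:U(y)=0\}$. For $s\in(0,B]$ we claim that
\begin{equation}\label{eq:near}
y\in\cZ_0,\quad z\in\cZ,\quad\|z-y\|_1\le2\varrho(s)\quad\Longrightarrow\quad U(z)\le s .
\end{equation}
Otherwise, some point strictly between $y$ and $z$ would have unfairness $s$ and lie at distance less than $2\varrho(s)$ from $y$.

\subsubsection{Step 2. Proving the upper bound}

Let $Y_s$ be the supremum of $\Pr_v[U(g(v))>s]$ over the auctions in $\cM$ with $\hunf(g)=0$, or $0$ if there are none. Every such auction has $\unf(g)\le\int_0^BY_s\,ds$.

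Fix $s$ with $T(s)<\infty$, and take a cover of radius $\varrho(s)$ with at most $e^{H(\varrho(s))}$ centers. For a center with allocation rule $\hat g$, let $V_{\hat g}$ be the set of profiles $v$ at which $\hat g(v)$ is farther than $\varrho(s)$ from $\cZ_0$. Suppose that $g$ lies in the ball around this center and that $\hunf(g)=0$. Then the sample misses $V_{\hat g}$. By \eqref{eq:near}, $U(g(v))\le s$ for all $v\notin V_{\hat g}$. A set of probability greater than $y$ is missed with probability at most $e^{-Ly}$, so a union bound gives
\[
\Pr[Y_s>y]\le e^{H(\varrho(s))-Ly}.
\]
For any event $E$ of probability at least $\delta$, it follows that
\[
\E[Y_s\mid E]\le\int_0^\infty\min\{1,e^{T(s)-Ly}\}\,dy=\frac{T(s)+1}L .
\]
Also $Y_s\le1$ for every $s$. So $\E[\int_0^BY_s\,ds\mid E]$ is at most the bound in (a). Now let $E$ be the event that $\int_0^BY_s\,ds$ strictly exceeds that bound. If $\Pr[E]\ge\delta$, we have a contradiction. This proves (a).

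\subsubsection{Step 3. Proving the lower bound}

For $k\ge0$ put
\[
b_k=\log\frac{2^k}{2\delta(k+2)(k+3)},\qquad \pi_k=\min\Big\{1,\frac{(1-\theta)b_k}{\theta L}\Big\}.
\]
The sequence $b_k$ is positive, nondecreasing and unbounded, and $\sum_{k\ge0}2^{-k}e^{b_k}=1/(4\delta)$. Choose $K\ge1$ with $\pi_K=1$. Define
\[
\kappa(s)=\min\Big\{K,\Big\lfloor\frac{H(\varrho(s))}{\log2}\Big\rfloor\Big\},\qquad
s_k=\sup\{s\in(0,B]:\kappa(s)\ge k\}\quad(0\le k\le K),
\]
with $\sup\emptyset=0$. Choose $y^k\in\cZ_0$ and $z^k\in\cZ$ with $U(z^k)\ge s_k$ and $\|z^k-y^k\|_1=2\varrho(s_k)$.

A point of $\Omega$ consists of a level $J\in\{0,\dots,K\}$ and a bit $x_\tau$ for each binary string $\tau$ of length at most $K$. Under $P_0$ these are all independent, $\Pr[J\le k]=\pi_k$, and each bit has mean $\theta$. For $w\in\{0,1\}^K$ define
\[
z_w=\begin{cases}z^J&\text{if }x_{w|J}=1,\\ y^J&\text{if }x_{w|J}=0,\end{cases}
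\qquad\qquad\lambda_w=\frac{1-x_{w|J}}{1-\theta}.
\]
We check the conditions of Lemma~\ref{lem:test}, and then the covering numbers.

\emph{Condition (i).} Clearly $\E_wU(z_w)=0$. Since $J\le\kappa(s)$ implies $s_J\ge s$,
\[
\E_0U(z_w)\ge\theta\,\E_0[s_J]\ge\int_0^B\theta\pi_{\kappa(s)}\,ds=\int_0^B\min\Big\{\theta,\frac{(1-\theta)b_{\kappa(s)}}L\Big\}\,ds .
\]
If $\kappa(s)=K$, the integrand is $\theta$. Otherwise $k=\kappa(s)$ satisfies $H(\varrho(s))-\log2\le k\log2\le H(\varrho(s))$. Using $\log(1/\delta)\ge2$, we get $2k+6\le3T(s)$, and so
\[
b_k\ge T(s)-2\log(2k+6)\ge T(s)-2\log(3T(s)).
\]
As $b_k>0$, the integral is at least the slack claimed in (b).

\emph{Condition (ii).} Let the longest common prefix of $w$ and $w'$ have length $k$. Given $J\le k$, the product $\lambda_w\lambda_{w'}$ has mean $1/(1-\theta)$. Given $J>k$, it has mean $1$. Thus
\[
\E_0[\lambda_w\lambda_{w'}]=1+\frac{\pi_k\theta}{1-\theta}\le1+\frac{b_k}L\le e^{b_k/L}.
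\]

\emph{Covering numbers.} Fix $r>0$, and group the strings by their first $k=\min\{K,\lfloor H(r)/\log2\rfloor\}$ bits. There are at most $e^{H(r)}$ groups. When $J\le k$, all auctions in a group choose the same allocation, and we let the center of the group choose it too. When $J>k$, we let the center choose $(y^J+z^J)/2$, which is at distance $\varrho(s_J)$ from both possible allocations.

It remains to check that $\varrho(s_J)\le r$ when $J>k$. In this case $k<K$, so $k=\lfloor H(r)/\log 2\rfloor$. Every $s\in(0,s_J)$ has $\kappa(s)\ge J>k$. Hence $H(\varrho(s))>H(r)$, and so $\varrho(s)<r$. Left-continuity gives $\varrho(s_J)\le r$; this also holds if $s_J=0$.

Lemma~\ref{lem:test} now proves (b). \qed

\end{document}
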